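Claude

*Autonomous unpublished manuscript*

The Airy integral operator on a half-line commutes with a Sturm–Liouville operator, and its spectrum determines the Tracy–Widom distribution. We ask what remains of this in two dimensions, where the Airy kernel becomes a spectral projection of $-\Delta+x$. We show that its restriction to any parabolic region $x>c+y^2/(4b)$, $b>0$, commutes with two differential operators, and we obtain all of its eigenfunctions and eigenvalues from one ordinary differential equation. Its Fredholm determinant is a two-dimensional analogue of the Tracy–Widom distribution. We determine the logarithm of this determinant to leading order as $c\to-\infty$, with an error bound that is uniform for $b$ bounded away from zero. For fixed $b$, the leading term is $-16b|c|^{7/2}/(105\pi)$. For $b$ proportional to $|c|$, the rate function is an explicit integral with a sixth-order phase transition at $b=|c|/2$. We also identify the Airy-bandlimited beam whose initial profile is most concentrated in the parabola.

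**Keywords:** *Airy integral operator; Commuting differential operators; Tracy–Widom distribution; Free fermions; Hole probability; Finite-energy Airy beam*

# On the Airy Integral Operator in Two Dimensions and Its Tracy–Widom Distribution

**Contents.** 1 Introduction · 2 Mathematical Preliminaries · 3 Analytical Apparatus · 4 Asymptotic Evaluation of the Spectrum · 5 Applications · 6 Conclusions · A Appendix

## 1 Introduction

The Tracy–Widom distribution equals $\det(I-\mathcal T_c^2)$, where $\mathcal T_c$ is the operator on $L^2[0,\infty)$ with kernel $\mathrm{Ai}(x+y+c)$. Its logarithm is asymptotic to $-|c|^3/12$ as $c\to-\infty$, and $\mathcal T_c$ commutes with a second-order differential operator [15]. Shen and Serkh [13] used the commuting operator to compute the eigendecomposition of $\mathcal T_c$. They also showed that the first eigenfunction solves a concentration problem for Airy-bandlimited functions, and built an optical beam from it. Their beam is constant in the second transverse coordinate, so its energy is finite only per unit length. It is natural to ask whether their operator has a two-dimensional counterpart that can still be diagonalized.

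In the plane, the Airy kernel is replaced by the projection $\mathcal K$ onto the negative spectrum of $-\Delta+x$. This is the correlation kernel at the edge of a trapped two-dimensional Fermi gas [4, 5]. Its restriction to a half-plane $x>c$ is not compact. We restrict it instead to
$$\Omega=\{(x,y):\ x>c+y^2/(4b)\},\qquad c\in\mathbb R,\quad b>0,$$
and denote the result by $\mathcal K_\Omega$. Then $F_b(c)=\det(I-\mathcal K_\Omega)$ is the distribution function of the largest value of $x-y^2/(4b)$ among the particles.

In this paper, we diagonalize $\mathcal K_\Omega$ for all $b$ and $c$ (Theorems 3.2 and 3.3) and identify its top eigenfunction (Theorem 3.4). Our main result, Theorem 5.1, uses the eigendecomposition to find the left tail. For $T\ge2$ and $b\ge b_0>0$,
$$\log F_b(-T)=-W(T,b)+O\big(\sqrt b\,T^{5/2}\log(T+b)\big),\tag{1}$$
where the implied constant depends only on $b_0$, and
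$$W(T,b)=\frac{8}{945\pi}\left[\int_0^T\frac{(T+u)(T-u)^{5/2}(7b+8u-T)}{\sqrt{u(u+b)}}\,du+\int_0^\infty\frac{(T-2b-u)_+^{9/2}\sqrt u}{(u+b)^{3/2}}\,du\right].\tag{2}$$
The second integral vanishes unless $T>2b$, and it produces a jump in the sixth derivative of $W$.

The closest earlier result on such probabilities is that of Gouraud, Le Doussal and Schehr [6]. They treat spherical holes, which rotational symmetry reduces to one-dimensional problems. The same symmetry underlies Slepian's solution of the concentration problem for the disc [14], while the commuting operators for Airy-type kernels in [3, 15] are one-dimensional. A parabola has no continuous symmetry. For free fermions without a magnetic field, we know of no earlier determination of the rate function for a hole of that kind.

Several of our tools are borrowed. Commuting operators are built from anticommutators in [7]. Our operators are quantum counterparts of the integrals of the parabolic gravitational billiard [11]. The labeling of the eigenfunctions is a case of Klein's oscillation theorem [17], and Section 4.3 uses Riemann's bilinear relations. The boundary values of our kernel are closely related to the kernel in the product formula for the quartic oscillator [16, 9]. As in [9], we find eigenvalues by matching at infinity.

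## 2 Mathematical Preliminaries

In this section, we define the operators and record an elementary estimate for ordinary differential equations. We write $q_\pm=\max(\pm q,0)$.

### 2.1 The two-dimensional Airy transform

**Definition 2.1.** The Airy transform of $f\in L^2(\mathbb R^2)$ is
$$\mathcal A[f](v,k)=\frac1{\sqrt{2\pi}}\iint \mathrm{Ai}(x+v+k^2)\,e^{-iky}f(x,y)\,dx\,dy .$$
We call $f$ *Airy-bandlimited* if $\mathcal A[f]$ vanishes for $v<0$, and we set $\mathcal K=\mathcal A^*\mathbb 1_{v>0}\mathcal A$.

Let $\hat f(\xi,k)$ be the unitary Fourier transform of $f$, and let $\theta=\xi^3/3+\xi k^2$. The integral representation of $\mathrm{Ai}$ gives
$$\mathcal A[f](v,k)=\frac1{\sqrt{2\pi}}\int e^{-i\xi v}e^{-i\theta}\hat f(\xi,k)\,d\xi .\tag{3}$$
Thus $\mathcal A$ is unitary, and it preserves Schwartz functions and tempered distributions. Put $\mathcal H=-\Delta+x$. By Airy's equation, conjugation by $\mathcal A$ acts as follows:
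$$\partial_x\mapsto-\partial_v,\quad \partial_y\mapsto ik,\quad x\mapsto\partial_v^2-v-k^2,\quad y\mapsto i(\partial_k-2k\partial_v),\quad \mathcal H\mapsto -v.\tag{4}$$
In particular, $\mathcal K$ is a spectral projection of $\mathcal H$, and it preserves real functions. By the superexponential decay of $\mathrm{Ai}$, every Airy-bandlimited function extends to an entire function on $\mathbb C^2$.

### 2.2 The Airy integral operator

Let $\rho=x-c-y^2/(4b)$, so that $\Omega=\{\rho>0\}$. The substitution
$$x=u+c+\kappa^2,\qquad y=2\sqrt b\,\kappa\tag{5}$$
maps the half-plane $u>0$ onto $\Omega$. It identifies $\mathbb 1_{v>0}\mathcal A\mathbb 1_\Omega$ with the following operator.

**Definition 2.2.** The two-dimensional Airy integral operator on $L^2([0,\infty)\times\mathbb R)$ is
$$\mathcal T[f](v,k)=\frac{b^{1/4}}{\sqrt\pi}\int_{\mathbb R}\int_0^\infty \mathrm{Ai}(u+v+c+\kappa^2+k^2)\,e^{-2i\sqrt b\,k\kappa}f(u,\kappa)\,du\,d\kappa .$$

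Hence $\mathcal K_\Omega$ is unitarily equivalent to $\mathcal T^*\mathcal T$, and
$$\operatorname{tr}\mathcal K_\Omega=\frac{\sqrt b}{2}\int_0^\infty w^2\mathrm{Ai}(w+c)^2\,dw .\tag{6}$$
Every eigenvalue $\mu$ of $\mathcal K_\Omega$ lies in $(0,1)$. Indeed, a nonzero Airy-bandlimited function cannot vanish outside $\Omega$. Likewise, the Airy transform of a nonzero function supported in $\Omega$ is entire, so it cannot vanish for all $v>0$.

The kernel decays rapidly on $\{\rho>-1\}$, together with its derivatives. Each eigenfunction is therefore the restriction to $\Omega$ of a Schwartz function. It is also the restriction of an Airy-bandlimited function $\Psi=\mu^{-1}\mathcal K[\mathbb 1_\Omega\Psi]$, and
$$\int_\Omega\Psi\bar g=\mu\int_{\mathbb R^2}\Psi\bar g\qquad\text{for every Airy-bandlimited }g.\tag{7}$$

### 2.3 Parabolic coordinates

The focus of $\partial\Omega$ is $(a,0)$, where $a=b+c$. We set
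$$x=a+t^2-s^2,\qquad y=2st,$$
identifying $(s,t)$ with $(-s,-t)$. These coordinates are conformal, with area element $4(s^2+t^2)\,ds\,dt$. Moreover,
$$b\rho=(b-s^2)(b+t^2),\qquad \Omega=\{|s|<\sqrt b\}.$$

### 2.4 A WKB estimate with logarithmic error

**Lemma 2.3.** *Let $\Lambda\ge2$. Suppose that $q$ is $C^1$ on an interval of length at most $\Lambda$, that $|q|\le\Lambda$, and that $q$ has at most eight intervals of monotonicity. Let $f\not\equiv0$ be a real solution of $f''+qf=0$, put $e=\log(f^2+f'^2)$, and let $r_1<r_2$. Then:*

*(a) $f$ has $\frac1\pi\int\sqrt{q_+}+O(\log\Lambda)$ zeros.*

*(b) $|e(r_2)-e(r_1)|\le2\int_{r_1}^{r_2}\sqrt{q_-}+O(\log\Lambda)$.*

*(c) If $q\le0$ on $[r_1,r_2]$, $f(r_1)>0$ and $f'(r_1)\ge0$, then $e(r_2)-e(r_1)\ge2\int_{r_1}^{r_2}\sqrt{q_-}-O(\log\Lambda)$.*

**Proof.** Let $\omega=\max(\sqrt{|q|},1/\Lambda)$. The total variation of $\log\omega$ is $O(\log\Lambda)$. Write $\omega f=R\sin\vartheta$ and $f'=R\cos\vartheta$. Then $e=2\log R+O(\log\Lambda)$, and
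$$\vartheta'=\omega\cos^2\vartheta+\frac q\omega\sin^2\vartheta+\frac{\omega'}\omega\sin\vartheta\cos\vartheta,\qquad \frac{R'}R=\Big(\omega-\frac q\omega\Big)\sin\vartheta\cos\vartheta+\frac{\omega'}\omega\sin^2\vartheta .$$
Where $q\ge0$, the first equation reads $\vartheta'=\sqrt q+O(1/\Lambda+|\omega'|/\omega)$. An interval on which $q\le0$ contains at most one zero of $f$. This proves (a). The second equation proves (b).

In (c), both $f$ and $f'$ remain non-negative. The logarithmic derivative of $\omega f+f'$ is therefore at least $(|q|-|\omega'|)/\omega\ge\sqrt{|q|}-1/\Lambda-|\omega'|/\omega$. ∎

## 3 Analytical Apparatus

In this section, we construct the commuting operators and derive the eigendecomposition. The parameters $b>0$ and $c\in\mathbb R$ are arbitrary.

### 3.1 Two commuting differential operators

Define
$$\mathcal L=-\nabla\cdot\rho\nabla+x\rho,\qquad \mathcal M=-\nabla\cdot\begin{pmatrix}x-c&y/2\\ y/2&b\end{pmatrix}\nabla+x(x-c)+\frac{y^2}4 .$$

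**Theorem 3.1.** *On restrictions of Schwartz functions to $\Omega$, the operators $\mathcal L$, $\mathcal M$ and $\mathcal K_\Omega$ are symmetric and commute pairwise.*

**Proof.** Let $D$ be $\mathcal L$ or $\mathcal M$. The matrix in $\mathcal M$ maps $\nabla\rho$ to $(\rho,0)$. In both cases, then, the coefficient matrix of $D$ annihilates the normal to $\partial\Omega$. It follows that $D$ is symmetric, and that $D[\mathbb 1_\Omega f]=\mathbb 1_\Omega D[f]$ as distributions for smooth $f$.

Next, we have
$$\mathcal L=\tfrac12(\rho\mathcal H+\mathcal H\rho)-\tfrac1{4b},\qquad \mathcal M=\tfrac12\big((x-c)\mathcal H+\mathcal H(x-c)\big)+\mathcal R,\tag{8}$$
where $\mathcal R=-(y\partial_y+\frac12)\partial_x+(x-a)\partial_y^2+y^2/4$. A direct calculation gives $[\mathcal H,\mathcal R]=0$. Hence $\mathcal A\mathcal R\mathcal A^*$ commutes with $v$, and so contains no $\partial_v$.

By (4), the conjugates of $\rho$ and $x-c$ have the form $C_2\partial_v^2+C_1\partial_v+C_0-v$, where the $C_i$ act only in $k$. Half the anticommutator of such an operator with $v$ is
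$$C_2\,\partial_vv\partial_v+C_1\big(v\partial_v+\tfrac12\big)+(C_0-v)v .$$
On smooth functions, each term commutes with $\mathbb 1_{v>0}$. Therefore so does $\mathcal AD\mathcal A^*$. Applying this to the smooth function $\mathcal A[\mathbb 1_\Omega f]$ gives $D\mathcal K[\mathbb 1_\Omega f]=\mathcal K[\mathbb 1_\Omega Df]$.

Finally, the matrix in $\mathcal M$ has eigenvalues $b-s^2$ and $b+t^2$ in the two coordinate directions. Put
$$\mathcal D_s=-\tfrac14\partial_s(b-s^2)\partial_s+s^2(b-s^2)(a-s^2),\qquad \mathcal D_t=-\tfrac14\partial_t(b+t^2)\partial_t+t^2(b+t^2)(a+t^2).$$
Then $(s^2+t^2)\mathcal M=\mathcal D_s+\mathcal D_t$ and $b(s^2+t^2)\mathcal L=(b+t^2)\mathcal D_s+(b-s^2)\mathcal D_t$. Equivalently,
$$\mathcal D_s=b\mathcal L-(b-s^2)\mathcal M,\qquad \mathcal D_t=(b+t^2)\mathcal M-b\mathcal L.\tag{9}$$
Since $\mathcal D_s$ commutes with $t$ and $\mathcal D_t$ commutes with $s$, substituting (9) twice gives
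$$0=[\mathcal D_s,\mathcal D_t]=b(s^2+t^2)[\mathcal L,\mathcal M].\qquad∎$$

### 3.2 The eigenfunctions

Given real numbers $A$ and $B$, define
$$Q(z)=-z+\frac A{z-c}+\frac B{z-a}.$$
By (9), the equations $\mathcal L\Psi=A\Psi$ and $\mathcal M\Psi=(A+B)\Psi$ separate into
$$\big((b-s^2)\Phi'\big)'+4s^2(b-s^2)\,Q(a-s^2)\,\Phi=0,\tag{10}$$
$$\big((b+t^2)G'\big)'+4t^2(b+t^2)\,Q(a+t^2)\,G=0.\tag{11}$$
Both equations have polynomial coefficients, and the substitution $s=it$ turns the first into the second.

**Theorem 3.2.** *Let $n,j\ge0$ be integers with $n\equiv j\pmod 2$. There is exactly one pair $(A,B)$ for which both of the following hold:*

- *Equation (10) has an entire solution $\Phi$ with $\Phi(\sqrt b)=1$ and $n$ zeros in $(-\sqrt b,\sqrt b)$.*
- *Equation (11) has a real solution $G$ that decays at $\pm\infty$ and has $j$ real zeros.*

*The function $G(t)$ is a multiple of $\Phi(it)$. The products $\Psi_{n,j}=\Phi(s)G(t)$ are Airy-bandlimited, and their restrictions form an orthogonal basis of eigenfunctions of $\mathcal K_\Omega$. The eigenvalue $\mu=\mu_{n,j}$ satisfies*
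$$\frac{\int_0^{\sqrt b}s^2\Phi^2\,ds}{\int_{\sqrt b}^\infty s^2\Phi^2\,ds}<\frac{\mu}{1-\mu}<\frac{\int_0^{\sqrt b}\Phi^2\,ds}{\int_{\sqrt b}^\infty\Phi^2\,ds}.\tag{12}$$

**Proof.** With $E=A+B$, the two equations read
$$\mathcal D_s\Phi+E(b-s^2)\Phi=bA\,\Phi,\qquad \mathcal D_tG+bA\,G=E(b+t^2)G.\tag{13}$$
The exponents of the first at $\pm\sqrt b$ are $0,0$. A solution that is bounded on $(-\sqrt b,\sqrt b)$ is therefore entire, and is determined by $\Phi(\sqrt b)$. By Sturm–Liouville theory, the two conditions say that $A=A_n(E)$ and $E=E_j(A)$, for the corresponding eigenvalue branches. First-order perturbation theory gives $0<A_n'<1$ and $0<E_j'<1$. Thus $E-E_j(A_n(E))$ is strictly increasing.

As $E\to+\infty$, test functions supported near an endpoint show that $A_n(E)=o(E)$, so this function becomes positive. As $E\to-\infty$, the number $b(A_n(E)-E)$ is an eigenvalue of $\mathcal D_s+|E|s^2$, and tends to $+\infty$. Since $E_j(A)\ge\min(A,0)-C$ for a constant $C$, the function becomes negative. This proves existence and uniqueness. The functions $G(t)$ and $\Phi(it)$ solve (11) and have the same parity, so they are proportional.

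Consider two such products, and let $(\delta A,\delta E)\ne0$ be the difference of their constants. Green's formula gives
$$\int_{-\sqrt b}^{\sqrt b}\big(b\,\delta A-(b-s^2)\delta E\big)\Phi\tilde\Phi\,ds=0,\qquad \int_{\mathbb R}\big(b\,\delta A-(b+t^2)\delta E\big)G\tilde G\,dt=0 .$$
The determinant of this linear system is a nonzero multiple of $\iint(s^2+t^2)\Phi\tilde\Phi G\tilde G$. It must vanish, so the products are orthogonal in $L^2(\Omega)$.

By Theorem 3.1, each eigenspace of $\mathcal K_\Omega$ has a basis of real joint eigenfunctions of $\mathcal L$ and $\mathcal M$. The entire extension of such a function solves (10) in $s$ and (11) in $t$. Each equation has at most a one-dimensional space of entire solutions, so the function is a multiple of $\Phi(s)\Phi(it)$. Since it decays in $\Omega$, it is a multiple of some $\Psi_{n,j}$. These eigenfunctions are complete and the $\Psi_{n,j}$ are orthogonal, so every $\Psi_{n,j}$ occurs.

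Finally, take $g=\Psi_{n,j}$ in (7). This expresses $\mu/(1-\mu)$ as a ratio of the form in (12) with the weight $s^2+\tau$, where $\tau=\int t^2G^2/\int G^2>0$. Since $s^2<b$ in the numerator and $s^2>b$ in the denominator, (12) follows. ∎

### 3.3 The eigenvalues

**Theorem 3.3.** *Let $\psi_{n,j}(u,\kappa)$ denote $\Psi_{n,j}$ in the coordinates (5). Then $\mathcal T[\psi_{n,j}]=\lambda_{n,j}\psi_{n,j}$ and $\mu_{n,j}=|\lambda_{n,j}|^2$, where*
$$\lambda_{n,j}=b^{1/4}\lim_{t\to+\infty}\frac{\mathrm{Ai}(a+t^2)}{t^{3/2}\,\Phi(it)} .$$

**Proof.** Normalize $\Psi=\Phi(s)\Phi(it)$, so that $\psi(0,\kappa)=\Phi(i\kappa)$, and let $\sigma=\mathcal T[\psi]$. Put
$$\tilde{\mathcal H}=-\partial_v^2-\tfrac1{4b}(\partial_k-2k\partial_v)^2+v+c+k^2 .$$
The substitution (5), with $(u,\kappa)$ renamed $(v,k)$, turns $(\rho,\mathcal H)$ into $(v,\tilde{\mathcal H})$. By (4), conjugation by $\mathcal A$ turns the same pair into $(-\tilde{\mathcal H},-v)$. By (8), the real-analytic functions $\psi$ and $\sigma$ therefore solve the same eigenvalue equation for $\frac12(v\tilde{\mathcal H}+\tilde{\mathcal H}v)$.

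This operator maps $v^mw(k)+O(v^{m+1})$ to $-m^2(1+k^2/b)v^{m-1}w(k)+O(v^m)$. A real-analytic solution is thus determined by its values at $v=0$.

To compare these values, evaluate $\mu\Psi=\mathcal K[\mathbb 1_\Omega\Psi]$ at $s=-i\kappa$, with $\kappa$ real:
$$\mu\,\Phi(-i\kappa)\Phi(it)=\frac{b^{1/4}}{\sqrt\pi}\int_{\mathbb R}\int_0^\infty\mathrm{Ai}(a+t^2+\kappa^2+v+k^2)\,e^{2tk\kappa}\sigma(v,k)\,dv\,dk .$$
For $z>0$ and $w\ge0$, we have $0<\mathrm{Ai}(z+w)\le\mathrm{Ai}(z)e^{-w\sqrt z}$, with asymptotic equality as $z\to\infty$ for bounded $w$. The function $\sigma$ is bounded and continuous. By Laplace's method, the right side is
$$b^{1/4}t^{-3/2}\mathrm{Ai}(a+t^2)\big(\sigma(0,\kappa)+o(1)\big).$$
Hence $\gamma=\lim t^{3/2}\Phi(it)/\mathrm{Ai}(a+t^2)$ exists, and $\sigma=\lambda\psi$ with $\lambda=(-1)^n\mu\gamma b^{-1/4}$. Since $\mu=|\lambda|^2>0$ and $\bar\gamma=(-1)^n\gamma$, we obtain $\lambda=b^{1/4}/\gamma$. ∎

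### 3.4 Extremal property of $\Psi_{0,0}$

**Theorem 3.4.** *We have $\mu_{0,0}>\mu_{n,j}$ for all $(n,j)\ne(0,0)$. Consequently, every Airy-bandlimited $f$ satisfies*
$$\int_\Omega|f|^2\le\mu_{0,0}\int_{\mathbb R^2}|f|^2,$$
*with equality only for multiples of $\Psi_{0,0}$.*

**Proof.** Let $\Psi=\Psi_{n,j}$ belong to the largest eigenvalue $\mu$. We show that if $\Psi$ had a nodal curve in $\Omega$, dividing it out would increase the concentration.

Suppose that $n$ is odd. Then $g=\Psi/y$ is entire and square integrable, so it is Airy-bandlimited by Lemma A.1. Its factor in $s$ is $\Phi/s$. The argument for (12) shows that the ratio of its energies inside and outside $\Omega$ exceeds the right side of (12). This contradicts the maximality of $\mu$.

Suppose that $n$ is even and $(n,j)\ne(0,0)$. Then $\Phi(\sqrt\zeta)=0$ for some real $\zeta<b$ with $\zeta\neq0$. Put
$$X=s^2-\zeta,\qquad Y=t^2+\zeta,\qquad X_0=b-\zeta>0,$$
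so that $XY=y^2/4-\zeta(x-a)-\zeta^2$. The function $g=\Psi/(XY)$ is a symmetric entire function of $s^2$ and $-t^2$, and hence an entire function of $(x,y)$. It is square integrable, so it is Airy-bandlimited by Lemma A.1. For $i=0,1,2$, define
$$\alpha_i=\int X^i\big(\mu-\mathbb 1_{|s|<\sqrt b}\big)\frac{\Phi^2}{X^2}\,ds,\qquad\beta_i=\int Y^i\,\frac{G^2}{Y^2}\,dt .$$
The area element is proportional to $X+Y$. Formula (7), the maximality of $\mu$, and (12) give, respectively,
$$\alpha_2\beta_1+\alpha_1\beta_2=0,\qquad m_0:=\alpha_1\beta_0+\alpha_0\beta_1\ge0,\qquad\alpha_2<0.\tag{14}$$

Let $m_1=\alpha_2\beta_0-\alpha_0\beta_2$. We have $(\mu-\mathbb 1_\Omega)\rho<0$ almost everywhere, and $b\rho=(X_0-X)(X_0+Y)$. Integrating against $g^2$ gives $m_1>X_0m_0\ge0$. The first relation in (14) gives $\alpha_1m_1=\alpha_2m_0$. It follows that
$$\alpha_1\le0,\qquad X_0\alpha_1>\alpha_2 .$$
If $\zeta>0$, then $\beta_1>0$, so (14) forces $\alpha_1>0$. If $\zeta<0$, then $X>0$, so the integrand of $\alpha_2-X_0\alpha_1$ is non-negative. Both cases are contradictory. ∎

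## 4 Asymptotic Evaluation of the Spectrum

In this section, we approximate $-\log(1-\mu_{n,j})$ by a tunneling integral, and we integrate the latter exactly. We assume throughout that $c=-T$, with $T\ge2$, and that $b\ge b_0>0$. All constants depend only on $b_0$.

### 4.1 Action integrals

Define continuous functions of $(A,B)$ by
$$N=\frac2\pi\int_c^a\sqrt{Q_+}\,dz,\qquad J=\frac2\pi\int_a^\infty\sqrt{Q_+}\,dz,$$
and let $\mathcal P=\{(A,B):N>0,\ J>0\}$.

On $\mathcal P$, the cubic $\Gamma(z)=(z-c)(z-a)Q(z)$ is negative somewhere in $(c,a)$ and positive somewhere in $(a,\infty)$. Therefore
$$\Gamma(z)=-(z-z_1)(z-z_2)(z-z_3),\qquad z_1<z_2<z_3,\qquad z_1+z_2+z_3=a+c,$$
with $z_1<a<z_3$ and $z_2>c$. The integrals $N$ and $J$ extend over the two *bands*
$$\big(\max(c,z_1),\min(a,z_2)\big),\qquad\big(\max(a,z_2),z_3\big).$$
Since $\Gamma(c)=-bA$, we have $z_1>c$ exactly when $A<0$. In that case, we call $(c,z_1)$ the *barrier*, and set
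$$S=2\int_c^{z_1}\sqrt{-Q}\,dz .$$
For $A\ge0$, we set $S=0$. The function $S$ is continuous on $\mathcal P$.

**Lemma 4.1.** *On $\mathcal P$,*
$$|A|+|B|\le C(T+b)^3(1+N+J)^2.\tag{15}$$
*If also $A<0$, then*
$$N,\,S\le CT\sqrt{\min(b,T)},\qquad J\le CT\sqrt{\max(b,T)}.\tag{16}$$

**Proof.** Let $A<0$. The formula for the sum of the roots gives $c<z_1<z_2<0$ and $z_3<a+T$. The barrier and the first band thus have length at most $\min(b,T)$, and the second band has length at most $T$. On these three intervals, the factorization of $\Gamma$ bounds $|Q|$ by
$$\frac{2T^2}{z-c},\qquad T+\frac{T^2}{a-z},\qquad\frac{T(b+T)}{z-a},$$
respectively. This proves (16). Formula (15) follows in this case from $bA=-\Gamma(c)$ and $bB=\Gamma(a)$.

If $A,B\ge0$, then $Q\ge(A+B)/(b+1)-(b+1)$ on $(a,a+1)$. If $A\ge0>B$, then $Q\ge(A+|B|)/b-b$ on $(c,a)$. These inequalities give (15) in the remaining cases. ∎

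**Lemma 4.2.** *The map $(A,B)\mapsto(N,J)$ is a homeomorphism of $\mathcal P$ onto $(0,\infty)^2$. As a function of $(N,J)$, the quantity $S$ is non-increasing in each variable.*

**Proof.** Take two distinct points of $\mathcal P$ with $\tilde N\ge N$ and $\tilde J\ge J$. Then $l=\tilde\Gamma-\Gamma$ is a nonzero affine function. It is negative somewhere on the first band of $\tilde Q$, since otherwise $N>\tilde N$. Likewise, it is positive somewhere on the second band of $\tilde Q$.

Hence $l$ is strictly increasing, and it is negative to the left of the first band of $\tilde Q$. If $\tilde A<0$, then $\Gamma>\tilde\Gamma>0$ on $[c,\tilde z_1)$, so $S>\tilde S$. If $\tilde A\ge0$, then $\tilde S=0\le S$.

If both actions were equal, the same argument would make $-l$ increasing as well. The map is therefore injective, and its image is open by invariance of domain. By (15), the image is also closed in $(0,\infty)^2$. ∎

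### 4.2 The eigenvalues in terms of the actions

**Theorem 4.3.** *Let $(A,B)$ be the constants of $\Psi_{n,j}$, and let $\Lambda=T+b+|A|+|B|$. Then $(A,B)\in\mathcal P$, and*
$$n=N+O(\log\Lambda),\qquad j=J+O(\log\Lambda),\qquad-\log(1-\mu_{n,j})=S+O(\log\Lambda).$$

**Proof.** Multiplying (10) by $\Phi$ and integrating over $(-\sqrt b,\sqrt b)$ shows that $Q$ is positive somewhere in $(c,a)$. Thus $N>0$. In the same way, (11) gives $J>0$.

Integrating (10) from $\sqrt b$ shows that $|\Phi'|\le\Lambda^C\sup|\Phi|$ near that point. For a suitable $\delta=\Lambda^{-C}$, we therefore have
$$\tfrac12\le\Phi\le2,\qquad|(b-s^2)\Phi'|\le1,\qquad\text{for }|s-\sqrt b|\le\delta.\tag{17}$$
This neighborhood contributes $O(1)$ to $N$ and $S$.

Away from $\pm\sqrt b$, use the variable $r$ defined by $dr=\pm ds/(b-s^2)$. Equation (10) becomes $\Phi_{rr}+q\Phi=0$, where
$$q=4s^2(b-s^2)^2Q(a-s^2).$$
This is a polynomial of degree eight in $s$, and $\sqrt{|q|}\,|dr|=\sqrt{|Q|}\,|dz|$ for $z=a-s^2$. Lemma 2.3 applies with a power of $\Lambda$ in place of $\Lambda$, and part (a) gives the formula for $n$. The same argument on $|t|\le\Lambda^C$ gives the formula for $j$, because $Q(a+t^2)<0$ outside that interval.

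Next, Lemma 2.3(b) and (17) give $\Phi^2\le\Lambda^Ce^S$ on the barrier and the first band. The rest of $[0,\sqrt b]$, if any, is an interval starting at $0$ on which $q\le0$. There $|\Phi|$ is non-decreasing, since $\Phi(0)\Phi'(0)=0$. The bound thus holds on all of $[0,\sqrt b]$. By (17), $\int_{\sqrt b}^\infty\Phi^2\ge\delta/4$. Hence (12) gives
$$\mu/(1-\mu)\le\Lambda^Ce^S .$$

For the lower bound, we may assume that $A<0$ and that the barrier extends beyond $\sqrt b-\delta$, since otherwise $S=O(1)$. By (10), $\Phi$ increases as $s$ decreases through the barrier. By Lemma 2.3(c), $\Phi^2+\Phi_r^2\ge\Lambda^{-C}e^S$ at its inner end. On a neighborhood of that point of radius $\Lambda^{-C'}$, with $C'$ large, $\Phi$ is close to its linear Taylor polynomial. Consequently,
$$\int_0^{\sqrt b}s^2\Phi^2\,ds\ge\Lambda^{-C}e^S .$$

For $s>\sqrt b$, we have $z<c<z_1$, so $q>0$. Lemma 2.3(b) bounds $\Phi$ and $\Phi_r$ by a power of $\Lambda$ for $s\le\Lambda^C$. For larger $s$, put $\eta=\int\sqrt q\,|dr|$, with the constant chosen so that $\eta$ is comparable to $s^3$. Then $w=q^{1/4}\Phi$ solves $w_{\eta\eta}+(1+O(\eta^{-2}))w=0$, uniformly in the parameters. It follows that $\Phi^2\le\Lambda^Cs^{-4}$. Thus $\int_{\sqrt b}^\infty s^2\Phi^2\le\Lambda^C$, and (12) gives $\mu/(1-\mu)\ge\Lambda^{-C}e^S$.

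Since $S\ge0$, the two bounds prove the last formula. ∎

### 4.3 The integral of the tunneling action

**Theorem 4.4.** *With $W$ defined by (2),*
$$\frac12\int_0^\infty\!\!\int_0^\infty S\,dN\,dJ=W(T,b).$$

**Proof.** We derive a differential identity for $S$, reduce the integral to an elementary one, and evaluate it. Subscripts $A,B,N,J$ denote partial derivatives.

*Step 1.* Suppose that $A<0$ and $B\ne0$. The five points $c,a,z_1,z_2,z_3$ are then distinct, so the actions are smooth. Since $N_A,J_A,J_B>0>N_B$, the Jacobian $\partial(N,J)/\partial(A,B)$ is positive. We may therefore use $(N,J)$ as smooth coordinates. We claim that
$$S-NS_N-JS_J=-\tfrac43V_N,\qquad V=cA+aB.\tag{18}$$

In the upper half-plane, let $P(z)=\int_c^z\sqrt Q\,dz$, using the branch that is positive on $(-\infty,c)$. Passing above a pole of $Q$ from left to right multiplies the phase of $\sqrt Q$ by $i$. Passing above a zero multiplies it by $-i$. On the six consecutive intervals of the real axis, we thus have
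$$\operatorname{Im}P=0,\quad\operatorname{Re}P=0,\quad\operatorname{Im}P=\frac S2,\quad\operatorname{Re}P=\frac{\pi N}2,\quad\operatorname{Im}P=\frac{S^*}2,\quad\operatorname{Re}P=\frac{\pi(N+J)}2,$$
where the fifth relation defines $S^*$. The derivatives $P_N$ and $P_J$ are continuous up to the real axis and satisfy the differentiated relations. Both have finite real limits at infinity.

Apply Cauchy's theorem to $P\,dP_N$ on a large half-disc, and take imaginary parts. In the limit, the real axis contributes
$$\frac\pi4\big[S+N(S^*_N-S_N)-(N+J)S_N^*\big]=\frac\pi4\big[S-NS_N-JS_N^*\big].$$
At infinity, $P=\frac23z\sqrt Q\,\big(1+O(|z|^{-3/2})\big)$, so
$$P\,dP_N=\frac13\Big((A+B)_N+\frac{V_N}z+O(|z|^{-3/2})\Big)dz .$$
The arc therefore contributes $\pi V_N/3$. For $P_J\,dP_N$, the real axis contributes $\frac\pi4(S_J-S_N^*)$ and the arc contributes nothing. Hence $S^*_N=S_J$, and (18) follows.

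*Step 2.* The function $S(N,J)$ is continuous, bounded and monotone, and its support is bounded. It is smooth away from the curves $A=0$ and $B=0$. Each line parallel to an axis meets each curve at most once, because $N$ and $J$ are strictly monotone in $A$ and in $B$. We may thus integrate (18) by parts over $\{A<0\}$, and the left side yields $3\iint S$.

Let $I=\frac12\iint S\,dN\,dJ$. Changing variables on the right side gives
$$I=\frac29\iint_{\mathcal P\cap\{A<0\}}(aJ_A-cJ_B)\,dA\,dB .$$
Write $z=a+u$ and $U=u+b$, and note that $a/U-c/u=b(T+u)/(uU)$. Differentiating $J$ under the integral sign and using Tonelli's theorem, we get
$$I=\frac{2b}{9\pi}\int_0^\infty\frac{T+u}{uU}\,M(u)\,du,\qquad M(u)=\iint\frac{dA\,dB}{\sqrt{Q(a+u)}},\tag{19}$$
where the last integral extends over the set on which $A<0$, $N>0$ and $Q(a+u)>0$.

*Step 3.* For $0<v\le v_0=\min(b,T/2)$, put
$$A(v)=-\frac{v^2(T+b-2v)}b,\qquad B(v)=\frac{(b-v)^2(T-2v)}b .$$
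At these values, $\Gamma=(z-c-v)^2(a+T-2v-z)$. Thus $Q\le0$ on $(c,a)$, with a zero at $c+v$ if $v<v_0$. The function $A(v)$ decreases strictly from $0$, and $B(v_0)=0$. It follows that $N>0$ means $B<B(v)$ when $A=A(v)$, and means $B<0$ when $A\le A(v_0)$.

Let $h=T-u$ and $g=h-2b$. Integrating first in $B$ and then in $A$ gives
$$M(u)=\frac4b\sqrt{\frac uU}\int_0^{v_0}v(U+h-3v)(U-v)\sqrt{(h-2v)_+}\,dv+\frac43\sqrt{\frac uU}\,u^2g_+^{3/2}.$$
For $h>0$ and any $U$, Euler's beta integral gives
$$\int_0^{h/2}v(U+h-3v)(U-v)\sqrt{h-2v}\,dv=\frac{Uh^{5/2}(7U-h)}{105},$$
$$\int_0^{h/2}(U+h-3v)(U-v)\sqrt{h-2v}\,dv=\frac{U^2h^{3/2}}3+\frac{h^{5/2}(7U-h)}{105}.$$
When $g>0$, the range $b<v<h/2$ must be subtracted. After the shift $v\mapsto b+v$, it is evaluated by the same two formulas with $(U,h)$ replaced by $(u,g)$. The terms containing $u^2g^{3/2}$ cancel, leaving
$$M(u)=\frac{4\sqrt{uU}}{105\,b}\Big[h_+^{5/2}(7U-h)-g_+^{5/2}(7u-g)\Big].$$
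By (19),
$$I=\frac8{945\pi}\int_0^T\frac{T+u}{\sqrt{uU}}\Big[h^{5/2}(7U-h)-g_+^{5/2}(7u-g)\Big]du.\tag{20}$$
The first term is the first integral in (2). For the second, we integrate by parts, using
$$\frac{g_+^{5/2}(7u-g)}{\sqrt u}=-2\frac d{du}\big(g_+^{7/2}\sqrt u\big),\qquad\frac d{du}\frac{T+u}{\sqrt U}=-\frac g{2U^{3/2}} .$$
This gives the second integral in (2). ∎

## 5 Applications

In this section, we apply the eigendecomposition to the edge of a Fermi gas and to optics.

### 5.1 The left tail of the two-dimensional Tracy–Widom distribution

Consider the determinantal point process on $\mathbb R^2$ with kernel $\mathcal K$. Its number of points in $\Omega$ is distributed as a sum of independent Bernoulli variables with means $\mu_{n,j}$ [10]. Let $F_b(m;c)$ be the probability that this number is less than $m$. This is the distribution function of the $m$-th largest value of $x-y^2/(4b)$, and
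$$F_b(1;c)=F_b(c)=\prod_{n,j}(1-\mu_{n,j}).$$

**Theorem 5.1.** *Let $b_0>0$ and let $m$ be a positive integer. For all $T\ge2$ and $b\ge b_0$,*
$$\log F_b(m;-T)=-W(T,b)+O\big(\sqrt b\,T^{5/2}\log(T+b)\big),$$
*where the implied constant depends only on $b_0$ and $m$.*

**Proof.** Put $Z=\sqrt b\,T^{5/2}$ and $\ell=C\log(T+b)$, with $C$ large. By (6), $\operatorname{tr}\mathcal K_\Omega=O(Z)$. By (16), $S(N,J)$ is supported in a rectangle containing $O(Z)$ lattice points. The perimeter of that rectangle times $\sup S$ is also $O(Z)$.

Extend $S$ to the axes by monotone limits. The pairs $n\equiv j\pmod2$ have density $\frac12$. Comparing sums of a monotone function with its integral, Lemma 4.2 and Theorem 4.4 give
$$\sum_{n\equiv j}S(n+\ell,j+\ell)\ge W-O(Z\ell),\qquad\sum_{n\equiv j}S\big((n-\ell)_+,(j-\ell)_+\big)\le W+O(Z\ell).\tag{21}$$

Let $(n,j)$ lie in the rectangle. Formula (15) and Theorem 4.3 give $\Lambda\le(T+b)^C(1+\log\Lambda)^2$, and hence $\log\Lambda=O(\log(T+b))$. By Theorem 4.3 and monotonicity,
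$$-\log(1-\mu_{n,j})\ge S(n+\ell,j+\ell)-\ell .$$
Summing over the rectangle and using (21), we obtain $-\log F_b(-T)\ge W-O(Z\ell)$.

In the other direction, the eigenvalues $\mu\le\frac12$ contribute at most $2\operatorname{tr}\mathcal K_\Omega$ to $-\log F_b(-T)$. There are at most $2\operatorname{tr}\mathcal K_\Omega$ other eigenvalues, and their constants satisfy
$$|A|\le2\|\mathcal L\mathcal K_\Omega\|,\qquad|A+B|\le2\|\mathcal M\mathcal K_\Omega\| .$$
Both norms are at most $(T+b)^C$. Indeed, applying $\mathcal L$ or $\mathcal M$ to $\mathrm{Ai}(x+v+k^2)e^{iky}$ produces polynomial multiples of $\mathrm{Ai}$ and $\mathrm{Ai}'$, and their $L^2$ norms over $\Omega\times\{v>0\}$ obey such a bound. For these eigenvalues, Theorem 4.3 gives
$$-\log(1-\mu_{n,j})\le S\big((n-\ell)_+,(j-\ell)_+\big)+\ell.\tag{22}$$
Together with (21), this proves the case $m=1$.

For general $m$, the ratio $F_b(m;c)/F_b(c)$ is the sum of the elementary symmetric functions of orders $0,\dots,m-1$ of the numbers $\mu/(1-\mu)$. It lies between $1$ and $\big(1+\sum\mu/(1-\mu)\big)^{m-1}$. By (22), its logarithm is $O(\sup S+\ell)$, which is within the stated error. ∎

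**Corollary 5.2.** *For each fixed $b>0$, as $c\to-\infty$,*
$$\log F_b(c)=-\frac{16\,b}{105\pi}|c|^{7/2}+O\big(|c|^{5/2}\log|c|\big).$$

**Proof.** By Taylor's theorem, the bracket in (20) equals $35buh^{3/2}+O(T^{3/2})$. Also, $u/\sqrt{uU}=1+O(1/(1+u))$. Therefore
$$W=\frac{280\,b}{945\pi}\int_0^T(T+u)(T-u)^{3/2}\,du+O(T^{5/2}\log T),$$
and the integral equals $\frac{18}{35}T^{7/2}$. ∎

**Corollary 5.3.** *For each fixed $\beta>0$,*
$$\lim_{T\to\infty}T^{-9/2}\log F_{\beta T}(-T)=-W(1,\beta).$$
*The function $W(1,\beta)$ is real-analytic for $\beta\ne\frac12$. At $\beta=\frac12$, it has five continuous derivatives, and its sixth derivative jumps.*

**Proof.** The function $W$ is homogeneous of degree $9/2$, so the limit follows from Theorem 5.1. The substitution $u=Tr$ shows that the first integral in (2) is analytic for $T,b>0$. For $T>2b$, the second integral equals
$$(T-2b)^6\int_0^1\frac{(1-r)^{9/2}\sqrt r}{\big(b+(T-2b)r\big)^{3/2}}\,dr .$$
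The last integral is positive and analytic on a neighborhood of the set $T\ge2b>0$. ∎

**Remark 5.4.** The potential $x\rho$ of the commuting operator $\mathcal L$ attains its minimum over $\Omega$ at $(c/2,0)$. The transition occurs exactly when this point crosses the focus of the parabola. The jump of $\partial_T^6W$ there is $1/(8b^{3/2})$.

### 5.2 Airy eigenfunction beams with two transverse dimensions

For a density $\sigma\in L^2([0,\infty)\times\mathbb R)$, define
$$\mathcal U(x,y,\xi)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\int_0^\infty\sigma(v,k)\,\mathrm{Ai}\Big(x-\frac{\xi^2}4+v+k^2\Big)\,e^{i(ky-\xi^3/12+(x+v)\xi/2)}\,dv\,dk .$$
Each mode is the product of an Airy beam in $x$ and a plane wave in $y$. Hence $\mathcal U$ solves the paraxial equation $\frac12\Delta\mathcal U+i\partial_\xi\mathcal U=0$, and its total energy is $\|\sigma\|^2$. The modes dephase only through the factor $e^{iv\xi/2}$. Densities concentrated on the line $v=0$ give the non-diffracting accelerating beams of Bandres [1], which have infinite energy.

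By Theorems 3.3 and 3.4, the proportion of the energy of $\mathcal U(\cdot,\cdot,0)$ that lies in $\Omega$ is at most $\lambda_{0,0}^2$. Equality holds exactly when $\sigma$ is a multiple of $\psi_{0,0}$. The initial profile is then a multiple of $\Phi(s)\Phi(it)$, and it has no zeros in $\overline\Omega$. This is the two-dimensional counterpart of the eigenfunction beam of [13].

## 6 Conclusions

On a parabolic region, the two-dimensional Airy kernel can be diagonalized by means of one ordinary differential equation, and its top eigenfunction is the one without nodes in the region. The numbers $-\log(1-\mu_{n,j})$ agree with a tunneling integral up to logarithmic errors. The integral of the tunneling action over the quantum numbers can be evaluated exactly. This yields the rate function (2), which takes the place of $|c|^3/12$ and has a sixth-order transition. Our estimates do not determine the lower-order terms in (1).

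## A Appendix: Division of Airy-bandlimited functions

In this section, we prove the Paley–Wiener type statement used in Theorem 3.4.

**Lemma A.1.** *Let $f$ be Airy-bandlimited. Let $l=y$, or let $l=x-p(y)$ for a polynomial $p$. If $g=f/l$ is entire and belongs to $L^2(\mathbb R^2)$, then $g$ is Airy-bandlimited.*

**Proof.** For an entire $w\in L^2(\mathbb R^2)$ and $r>0$, define
$$\|w\|_r^2=\frac{e^{-2r^3/3}}{2\pi r}\int_{\mathbb C^2}|w|^2\exp\Big(2r\operatorname{Re}x-\frac{(\operatorname{Im}x)^2+(\operatorname{Im}y)^2}{2r}\Big).$$
The Segal–Bargmann isometry [2, 8] states that, for entire $\varphi$,
$$\frac1{2\pi r}\int_{\mathbb C^2}|\varphi|^2e^{-|\operatorname{Im}(x,y)|^2/(2r)}=\iint e^{2r(\xi^2+k^2)}|\hat\varphi|^2\,d\xi\,dk,$$
where the left side is finite exactly when $\varphi\in L^2(\mathbb R^2)$ and the right side is finite.

By the Paley–Wiener theorem for a strip [12], $e^{rx}w\in L^2$ exactly when $\hat w$ extends analytically to $0<\operatorname{Im}\xi<r$ with bounded $L^2$ norms. The Fourier transform of $e^{rx}w$ is then $\hat w(\xi+ir,k)$. Since $\operatorname{Im}\theta(\xi+ir,k)=r(\xi^2+k^2)-r^3/3$, in that case
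$$\|w\|_r=\big\|(e^{-i\theta}\hat w)(\cdot+ir,\cdot)\big\|_2.\tag{23}$$
Let $h_w$ be the inverse Fourier transform of $e^{-i\theta}\hat w$. By (3), $w$ is Airy-bandlimited exactly when $h_w$ vanishes for $x>0$. The function $e^{i\theta}$ is bounded in the strip, so (23) applies to $f$. It gives $\|f\|_r=\|e^{rx}h_f\|_2\le\|f\|_2$.

On a complex line parallel to a coordinate axis, and for any point $z_0$ of that line, the weight in $\|\cdot\|_r$ has the form $|e^{q(z)}|^2e^{-|z-z_0|^2/(4r)}$, with $q$ a polynomial. Expanding $e^qg$ in powers of $z-z_0$ shows that multiplication by $z-z_0$ increases the squared norm by a factor of at least $4r$. Integrating over the other coordinate gives
$$4r\|g\|_r^2\le\|f\|_r^2\le\|f\|_2^2 .$$

Finally, for $\varepsilon>0$, the multiplier $e^{-\varepsilon(\xi^4+k^4)-i\theta}$ is bounded in the strip. Let $h_\varepsilon$ be the inverse Fourier transform of its product with $\hat g$. Since $\operatorname{Re}(\xi+ir)^4\ge-8r^4$, formula (23) gives $\|e^{rx}h_\varepsilon\|_2\le e^{8\varepsilon r^4}\|g\|_r$. Letting $\varepsilon\to0$ and using Fatou's lemma, we find that
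$$\|e^{rx}h_g\|_2\le\frac{\|f\|_2}{2\sqrt r}$$
for every $r>0$. Hence $h_g$ vanishes for $x>0$. ∎
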